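\documentclass[11pt]{article}
\usepackage{indentfirst,amsmath,amssymb}

\newtheorem{prop}{Proposition}
\newtheorem{thm}[prop]{Theorem}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}
\newtheorem{defn}[prop]{Definition}
\newenvironment{prf}{\trivlist\item[\hskip\labelsep{\bf Proof.}]}{\hfill$\bullet$\endtrivlist}
\newcommand{\sect}[1]{\par\vspace{5mm}{\bf #1}\par\nopagebreak\vspace{3mm}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\End}{\operatorname{End}}
\newcommand{\calh}{\mathcal{H}}
\newcommand{\calf}{\mathcal{F}}
\newcommand{\calu}{\mathcal{U}}
\newcommand{\vp}{\varphi}

\begin{document}

\title{The harmonics of a strongly controllable group system over a finite group}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\sect{ABSTRACT}

We construct a time invariant harmonic theory for every complete, time invariant, strongly controllable group system over a finite group, abelian or not. A harmonic is a periodic weighted trellis which defines, on the tail-biting codes of the system, class functions of norm one with a bounded number of irreducible constituents. We prove that for every $n$ the inequivalent harmonics of period $n$ give an orthonormal basis of the class functions on the tail-biting code of length $n$. In an abelian system this is the basis of characters. In general it differs from the basis of irreducible characters by a block diagonal matrix with blocks of size at most $|\Sigma|^2$, where $\Sigma$ is the state group. This bound is attained, and no harmonic needs more than $|\Sigma|$ states. For sufficiently divisible $n$, each block is a fixed matrix determined by a convolution rule with nonnegative integer coefficients. These results give an analog for group systems of Lusztig's theory of character sheaves.

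\sect{1. INTRODUCTION}

Group systems, also called group codes or group shifts, are well understood in the time domain. Kitchens \cite{KIT} showed that a mixing group shift is topologically conjugate to a full shift. Forney and Trott \cite{FT}, starting from the behaviors of Willems \cite{JW}, found the state group, the trellis, and a minimal encoder of a group code. Loeliger and Mittelholzer \cite{LM} developed the theory from the trellis. None of this work needs the group to be abelian.

Much less is known in the harmonic domain. Forney and Trott \cite{FT2} gave a duality theory for abelian systems. They remark that most of their results seem not to depend on commutativity, but they leave nonabelian duality aside. Mackenthun \cite{MAC} compares time and spectral domain encoders, finds that they agree for abelian systems and can disagree for nonabelian ones, and argues that group systems have a harmonic theory as well as a time theory. His spectral domain sorts the generators by length and does not involve characters. In this paper we construct a harmonic theory in the literal sense of character theory.

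Throughout, $C$ is a complete, time invariant, strongly controllable group system over a finite group, with state group $\Sigma$. The codewords of period $n$ form a finite group $C_n$, the {\it tail-biting code} of length $n$. Each $C_n$ has its own irreducible characters, and the problem is to find one time invariant object which accounts for all of them.

In the abelian case, a character of $C_n$ is a product of characters of the individual symbols. Repeating this product periodically gives a character of $C_{nm}$ for every $m$. Thus one periodic signal serves for all lengths, as a sinusoid does. In the nonabelian case, an irreducible character need not extend in this way, even if the product is replaced by an arbitrary weighted trellis. Section 8 gives an example with two states. So time invariance and irreducibility cannot both be kept.

We keep time invariance, and ask only that the number of irreducible constituents stay bounded. A periodic weighted trellis which gives class functions of norm one with this property is called a {\it harmonic}. The definition gives no reason to expect that harmonics are plentiful or orthogonal. We prove the following.

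\begin{enumerate}
\item For every $n$, the inequivalent harmonics of period $n$ give an orthonormal basis of the class functions on $C_n$ (Theorem \ref{main}).
\item The harmonics fall into finite families which do not depend on $n$. In each family, the squares of the minimal numbers of states add up to at most $|\Sigma|^2$ (Theorem \ref{states}). For every $n$, the matrix relating harmonics to irreducible characters is block diagonal, with blocks given by the families (Theorem \ref{main}).
\item For sufficiently divisible $n$, convolution in a given family follows a fixed rule with nonnegative integer coefficients, up to normalization. The block of that family is then independent of $n$ (Theorem \ref{fusion}).
\item The harmonics correspond, compatibly with the shift, to the periodic points of a shift of finite type (Corollary \ref{sft}). The character degrees of the groups $C_n$ have a rational generating function (Theorem \ref{degrees}).
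\end{enumerate}

The closest results we know concern algebraic groups over finite fields, with the Frobenius map in place of the shift. There the role of harmonics is played by character sheaves. The theory is due to Lusztig \cite{LUS,LUS2} and Shoji \cite{SHO} for reductive groups, to Boyarchenko and Drinfeld \cite{BD,BOY} for unipotent groups, and to Deshpande \cite{DES} for solvable groups. It suggested the form of our statements. We use no algebraic geometry, and we place no condition on the finite group.

Several of our tools are borrowed. Lemma \ref{shintani} is the argument of Lang \cite{LANG} and Shintani \cite{SHI}. Weighted trellises are the matrix product states of \cite{FNW,PVWC}, and the arguments of Section 3 are of a kind familiar there. Lemma \ref{crossed} is graded Clifford theory \cite{DADE}. Bartholdi \cite{BAR} used a similar finiteness of Clifford data to count representations of branched groups. Proposition \ref{family} uses the decomposition of commuting projections of Bravyi and Vyalyi \cite{BV}, which Beigi \cite{BEI} applied to translation invariant chains.

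The paper has the following plan. Section 2 reviews group trellises, and Section 3 defines harmonics. Section 4 constructs a finite dual trellis. In Section 5 we use it to show that a periodic pattern of local representations determines one finite family of harmonics. Section 6 proves the main theorem. Section 7 treats convolution, and Section 8 gives the example.

\sect{2. GROUP SYSTEMS}

We follow the notation of \cite{MAC} and write time as a superscript. By \cite{KIT,FT}, we may regard $C$ as the group of paths in a group trellis. Thus there are a finite {\it branch group} $B$, a finite {\it state group} $\Sigma$, and homomorphisms $b\mapsto b^-$ and $b\mapsto b^+$ of $B$ onto $\Sigma$. The system $C$ consists of the sequences $(b^t)_{t\in\mathbb{Z}}$ with $(b^t)^+=(b^{t+1})^-$. Strong controllability means that, for some $\ell\ge1$, any two states are joined by a path of length $\ell$. Let $q=|B|/|\Sigma|$, and let $\sigma$ be the shift, $(\sigma b)^t=b^{t+1}$.

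For a finite interval $I$, let $P_I$ be the group of path segments on $I$. Let $K_I$ be the subgroup of segments which begin and end in the identity state. If $|I|\ge\ell$, the two end states give an isomorphism $P_I/K_I\simeq\Sigma\times\Sigma$. Padding with identity branches makes $K_I$ a normal subgroup of $P_J$ for $J\supset I$.

A sequence has {\it period} $n$ if it is fixed by $\sigma^n$; the period need not be least. We identify $C_n$ with the subgroup of $P_{[0,n)}$ whose two end states agree. It lies in the direct power $B^{\times n}$. If $|I|\le n$, reading time modulo $n$ makes $K_I$ a normal subgroup of $C_n$, and $C_n$ acts on it by conjugation through $P_I$. Let $\cl(C_n)$ be the number of conjugacy classes of $C_n$.

\begin{lem}\label{basic}
We have $|C_n|=q^n$ for all $n\ge1$. If $n\ge k\ge2\ell$, then $C_n$ is generated by the subgroups $K_I$ with $|I|=k$.
\end{lem}

\begin{prf}
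The adjacency matrix of the trellis has row sums $q$, and its $\ell$-th power has all entries equal. So its only nonzero eigenvalue is $q$, with multiplicity one. This gives $|C_n|=q^n$.

Multiplying an element of $C_n$ by an element of $K_{[-\ell,\ell)}$, we can make its state at time $0$ the identity. It then lies in $K_{[0,n)}$. By controllability its first branch can be cancelled by an element of $K_{[0,\ell]}$, the next by an element of $K_{[1,\ell+1]}$, and so on, until at most $k$ branches remain.
\end{prf}

\begin{lem}\label{shintani}
If $n$ divides $N$, the trace of $\sigma^n$ on the space of class functions of $C_N$ is $\cl(C_n)$.
\end{lem}

\begin{prf}
We first show that the map $c\mapsto c^{-1}\sigma^n(c)$ takes $C$ onto $C$. If $g$ has finite support, it is the image of the locally finite product $c=\cdots\sigma^{-2n}(g)\,\sigma^{-n}(g)$. Such $g$ are dense by controllability, and the image is compact. So the map is onto. Its fibers are the cosets $C_nc$. Taking inverses, we see that $c\mapsto\sigma^N(c)c^{-1}$ is also onto, with fibers of size $|C_N|$.

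The trace is the number of conjugacy classes fixed by $\sigma^n$. This is $a/|C_N|$, where $a$ counts the pairs $x,g\in C_N$ with $\sigma^n(x)=g^{-1}xg$. For $x,c\in C$ put
$$
g=c^{-1}\sigma^n(c),\qquad y=cxc^{-1},\qquad h=\sigma^N(c)c^{-1}.
$$
Then $g\in C_N$ if and only if $h\in C_n$, and $\sigma^n(x)=g^{-1}xg$ if and only if $y\in C_n$. When $y\in C_n$, we have $x\in C_N$ if and only if $h$ commutes with $y$. There are $|C_n|\cl(C_n)$ commuting pairs $y,h$ in $C_n$. Counting the pairs $(x,c)$ in two ways gives $a|C_n|=|C_n|\cl(C_n)|C_N|$.
\end{prf}

\sect{3. WEIGHTED TRELLISES AND HARMONICS}

We extend functions on $C_n$ by zero to $B^{\times n}$, and use the inner product
$$
\langle f,g\rangle=q^{-n}\sum_{w\in B^{\times n}}f(w)\overline{g(w)}.
$$
The irreducible characters of $C_n$ are then orthonormal. We identify functions on a finite group with elements of its group algebra, so that multiplication is convolution, written $*$. A statement holds for {\it sufficiently divisible} $n$ if it holds for all positive multiples of some positive integer. A {\it phase} is a complex number of modulus one.

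A {\it weighted trellis} $\vp$ of period $N$ consists of finite dimensional complex vector spaces $V^t$ and linear maps $M^t(b):V^{t+1}\to V^t$, for $b\in B$, all of period $N$ in $t$. Its {\it number of states} at time $t$ is $\dim V^t$. For a word $w=(b^t,\ldots,b^{t'})$, put $M(w)=M^t(b^t)\cdots M^{t'}(b^{t'})$. For each multiple $n$ of $N$, the weighted trellis defines a function
$$
\vp|_n(w)=\tr M(w),\qquad w=(b^0,\ldots,b^{n-1})\in B^{\times n}.
$$
The shift $\sigma\vp$ is obtained by replacing $V^t,M^t$ with $V^{t+1},M^{t+1}$.

\begin{defn}
A weighted trellis $\vp$ is a {\bf harmonic} of $C$ if, for sufficiently divisible $n$, the function $\vp|_n$ is a class function on $C_n$ of norm one, and the number of irreducible characters occurring in it is bounded independently of $n$. Two harmonics are {\bf equivalent} if their functions are proportional for sufficiently divisible $n$.
\end{defn}

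The shift permutes the equivalence classes of harmonics, which we simply call {\it classes}.

Let $\vp$ and $\psi$ have period $N$, with matrices $M$ and $M'$ in chosen bases. Then
$$
\langle\vp|_{Nm},\psi|_{Nm}\rangle=\tr E^m,\qquad
E=q^{-N}\sum_{w\in B^{\times N}}M(w)\otimes\overline{M'(w)}.
$$
We call $E$ the {\it transfer matrix} of the pair. The convolutions $\vp|_n*\psi|_n$ are the functions of a weighted trellis $\vp*\psi$, with matrices $\sum_{gh=b}M^t(g)\otimes M'^t(h)$.

Let $Q(b)$ be the $\Sigma\times\Sigma$ matrix with a single $1$, in position $(b^-,b^+)$. Its functions are the indicators of the $C_n$. Hence the matrices
$$
q^{-1}\sum_{g\in B}Q(g)\otimes Q(b)\otimes M^t(g^{-1}bg)
$$
define a weighted trellis $\vp^\natural$ such that $\vp^\natural|_n$ is the orthogonal projection of $\vp|_n$ onto the class functions of $C_n$.

The next lemma lets us pass from sufficiently divisible lengths to all lengths. Eigenvalues are counted with multiplicity.

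\begin{lem}\label{trace}
Suppose each hypothesis below holds for sufficiently divisible $m$.

(i) If $\tr E^m=0$, then $E$ is nilpotent.

(ii) If $\tr E^m=1$, then $E$ has exactly one nonzero eigenvalue, a root of unity.

(iii) If $\sum_{j=1}^r|\tr E_j^m|^2=1$, then all but one of the $E_j$ are nilpotent. The remaining one has exactly one nonzero eigenvalue, a phase.
\end{lem}

\begin{prf}
The traces of the positive powers of a matrix determine its nonzero eigenvalues. Applying this to a power of $E$ gives (i) and (ii). For (iii), apply (ii) to $\bigoplus_jE_j\otimes\overline{E_j}$.
\end{prf}

\begin{prop}\label{levels}
Let $\vp,\psi$ be harmonics of period $N$, and let $n$ be any multiple of $N$.

(i) The function $\vp|_n$ is a class function on $C_n$ of norm one.

(ii) If $\vp$ and $\psi$ are equivalent, then $\vp|_n=\theta^{n/N}\psi|_n$ for a fixed phase $\theta$.

(iii) If the inner product of $\vp$ and $\psi$ vanishes at sufficiently divisible lengths, it vanishes at length $n$. The same holds for their convolution.
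\end{prop}

\begin{prf}
The squared norm of a weighted trellis at length $Nm$ has the form $\tr E^m$, with $\tr E\ge0$. By Lemma \ref{trace}, if it is $0$ for sufficiently divisible $m$, it is $0$ for all $m$, and likewise for the value $1$. Applied to $\vp$ and $\vp^\natural$, this shows that $\vp|_n$ and its projection both have norm one, which gives (i). Applied to $\vp*\psi$, it gives the last assertion. The other assertions follow from parts (iii) and (i) of Lemma \ref{trace}, applied to the transfer matrix of $\vp$ and $\psi$.
\end{prf}

In particular, the transfer matrix of a harmonic with itself has $1$ as its only nonzero eigenvalue. All its large powers are therefore equal to one idempotent of rank one.

A {\it subtrellis} of a weighted trellis of period $N$ is a family of subspaces $U^t\subset V^t$, of period $N$, with $M^t(b)U^{t+1}\subset U^t$. A weighted trellis is {\it simple} if it has no proper nonzero subtrellis.

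\begin{lem}\label{simple}
Every harmonic of period $N$ has the same functions as a simple harmonic of period $N$. For a simple harmonic, any $t$, and all large $m$, the entries of $M(w)$ are linearly independent functions of the word $w$ on $[t,t+Nm)$. Equivalently, these matrices $M(w)$ span $\End V^t$.
\end{lem}

\begin{prf}
Replacing a weighted trellis by the direct sum of its composition factors does not change its functions. Each factor whose functions are not all zero contributes a nonzero eigenvalue to the transfer matrix. So there is exactly one such factor, and we discard the others.

Now suppose $\vp$ is simple. The matrices $M(w)$, for $w$ on $[t,t+N)$, have no common invariant subspace other than $0$ and $V^t$, since such a subspace would generate a proper subtrellis. Regard the transfer matrix, taken from time $t$, as the positive map
$$
E(X)=q^{-N}\sum_wM(w)XM(w)^*.
$$
For large $m$ it satisfies $E^m(X)=\tr(\tau X)\rho$, where $\rho$ and $\tau$ are nonzero positive semidefinite matrices, fixed by $E$ and by its adjoint respectively. The range of $\rho$ is invariant under all $M(w)$, and the range of $\tau$ under all $M(w)^*$. So both matrices are invertible. The Gram matrix of the entries of $M(w)$ on $[t,t+Nm)$ is $\rho\otimes\tau^T$, which is invertible.
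\end{prf}

\begin{prop}\label{descent}
A class is fixed by $\sigma^n$ if and only if it contains a harmonic of period $n$.
\end{prop}

\begin{prf}
One direction is clear. Suppose the class is fixed, and choose in it a simple harmonic $\vp$ of period $N$, a multiple of $n$. By Proposition \ref{levels}(ii), there is a phase $\zeta$ such that the matrices $M^{t+n}$ and $\zeta M^t$ define the same functions.

These two weighted trellises are simple modules over the path algebra of a cyclic quiver, and they are isomorphic. Otherwise the density theorem would give an element acting as the identity on one and as zero on the other. Its product with a closed path of positive length and nonzero trace would then have different traces on the two modules. So there are isomorphisms $J^t:V^t\to V^{t+n}$, of period $N$, with
\begin{equation}\label{inter}
M^{t+n}(b)J^{t+1}=\zeta J^tM^t(b).
\end{equation}

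Put $U=J^{N-n}\cdots J^nJ^0$, an automorphism of $V^0$. By (\ref{inter}), we have $M(w)U=c_mUM(w)$ for words $w$ on $[0,Nm)$, with $c_m$ independent of $w$. For large $m$ these $M(w)$ span $\End V^0$. Hence $c_m=1$ and $U$ is a scalar. Rescale the $J^t$ by a common factor so that $U$ is a phase.

Let $\psi$ be the weighted trellis of period $n$ with matrices $M^0,\ldots,M^{n-2},M^{n-1}J^0$. In a product of $Nm$ of these matrices, use (\ref{inter}) to move every $J$ to the right. The result is $M(w)U^m$ times a phase independent of $w$. So $\psi$ is a harmonic equivalent to $\vp$.
\end{prf}

\sect{4. THE DUAL TRELLIS}

In this section we decompose the group algebra one branch at a time. Only a finite amount of information has to be carried from one step to the next.

Let $G$ be a finite group. A {\it crossed product} over $G$ is a finite dimensional $C^*$-algebra $A=\bigoplus_{g\in G}A_g$, graded by $G$, in which each $A_g$ contains a unitary $u_g$. Conjugation by the $u_g$ gives an action of $G$ on the set $X$ of minimal central projections of $A_1$. We call $A$ {\it basic} if $A_1$ is commutative and this action is transitive. A basic algebra has the basis $\{xu_g:x\in X,\,g\in G\}$, so its dimension is at most $|G|^2$.

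\begin{lem}\label{crossed}
Every crossed product $A$ is a direct sum of graded algebras ${\rm Mat}_d\otimes R$, where $R$ is basic and the matrix algebra ${\rm Mat}_d$ has degree $1$. The summands correspond to the minimal projections of $A_1\cap Z(A)$. Up to graded isomorphism, there are finitely many basic algebras over $G$.
\end{lem}

\begin{prf}
The minimal projections of $A_1\cap Z(A)$ are the sums over the orbits in $X$. So we may assume there is one orbit. All simple summands of $A_1$ then have the same size $d$. Embed ${\rm Mat}_d$ diagonally in $A_1$, and let $R$ be its commutant in $A$. Then $A={\rm Mat}_d\otimes R$, the algebra $R$ is graded, and $R_1=\CC^X$. Any two unital embeddings of ${\rm Mat}_d$ in $A_1$ are unitarily conjugate. So each $u_g$ can be multiplied by a unitary of $A_1$ to lie in $R$, and $R$ is basic.

A basic algebra is determined by the transitive $G$-set $X=G/S$ and a class in $H^2(G,U(1)^X)\simeq H^2(S,U(1))$. This group is finite.
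\end{prf}

For a crossed product $A$ over $\Sigma$, define
$$
A\circ B=\bigoplus_{b\in B}A_{b^-}\otimes b\ \subset\ A\otimes\CC[B].
$$
Graded by $b^+$, this is again a crossed product over $\Sigma$. The operation respects direct sums, and $({\rm Mat}_d\otimes A)\circ B={\rm Mat}_d\otimes(A\circ B)$. Applying it once for each time in $I$ gives a subalgebra $A\circ P_I$ of $A\otimes\CC[P_I]$.

The {\it dual trellis} has one state for each isomorphism class of basic algebras $R$ over $\Sigma$. For each state, fix a decomposition
$$
R\circ B\simeq\bigoplus_e{\rm Mat}_{d(e)}\otimes R(e),
$$
and let each summand $e$ be a branch from $R$ to $R(e)$. By induction,
\begin{equation}\label{paths}
R\circ P_I\simeq\bigoplus_\omega{\rm Mat}_{d(\omega)}\otimes R(\omega).
\end{equation}
Here $\omega$ runs over the dual paths on $I$ which start at $R$, the state $R(\omega)$ is the final state, and $d(\omega)$ is the product of the numbers $d(e)$ along $\omega$.

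We can also remember the initial state. For this, use the same construction with state group $\Sigma\times\Sigma$ and branch group $\Sigma\times B$, where $(s,b)^\pm=(s,b^\pm)$. For $n\ge\ell$, the algebra $\CC[P_{[0,n)}]$ is a crossed product over $\Sigma\times\Sigma$, graded by the end states, and
\begin{equation}\label{two}
\CC[P_{[0,n+1)}]\simeq\CC[P_{[0,n)}]\circ(\Sigma\times B).
\end{equation}

\begin{thm}\label{degrees}
There is a finite directed graph, with a source, a sink, and positive integer weights on its edges, with the following property. For $n\ge\ell$, the irreducible characters of $C_n$ correspond to the walks of length $n-\ell+2$ from the source to the sink, and the degree of a character is the product of the weights. Hence
$$
\sum_{n\ge1}\ \sum_{\chi\in{\rm Irr}(C_n)}\chi(1)^{-s}z^n
$$
is a rational function of $z$ and finitely many $p^{-s}$, with $p$ prime.
\end{thm}

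\begin{prf}
Use the dual trellis over $\Sigma\times\Sigma$, with weights $d(e)$. For each summand ${\rm Mat}_d\otimes R$ of $\CC[P_{[0,\ell)}]$, add an edge of weight $d$ from the source to $R$. The algebra $\CC[C_n]$ is the part of $\CC[P_{[0,n)}]$ with degrees in the diagonal of $\Sigma\times\Sigma$. So for each simple module of the diagonal part of $R$, add an edge from $R$ to the sink, weighted by the dimension. The first assertion now follows from (\ref{two}) and (\ref{paths}). The second follows by summing powers of the weighted adjacency matrix.
\end{prf}

Let $|I|\ge\ell$. A {\it label} on $I$ is a minimal projection of $\CC[K_I]\cap Z(\CC[P_I])$. Thus the labels correspond to the $P_I$-orbits of irreducible characters of $K_I$. By Lemma \ref{crossed}, for each label $\lambda$ we have
\begin{equation}\label{block}
\lambda\CC[P_I]\simeq{\rm Mat}_d\otimes R_\lambda,
\end{equation}
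where $R_\lambda$ is basic over $\Sigma\times\Sigma$.

If $I\subset J$, a label on $I$ is central in $\CC[P_J]$. So each label on $J$ lies under exactly one label on $I$, its {\it restriction}. Similarly, a label on $I$ is central in $\CC[C_n]$ when $|I|\le n$. So each irreducible character $\chi$ of $C_n$ has exactly one label $\lambda$ on $I$ with $\lambda*\chi=\chi$.

\begin{lem}\label{labels}
One can assign a label on $I$ to every dual path on $I$, compatibly with shifts and restrictions. Every label is assigned to at least one and at most $\beta$ dual paths, where $\beta$ does not depend on $I$.
\end{lem}

\begin{prf}
Fix the initial state $R$. The elements $1\otimes\lambda$ are nonzero central projections of degree $1$ in $R\circ P_I$, with sum $1$. So each summand of (\ref{paths}) lies under exactly one of them, and each label occurs. This defines the assignment.

The summand of a path lies under the summand of any initial segment of that path. This gives compatibility with restriction to an initial segment. If $J$ is a final segment of $I$, then $R\circ P_I$ is a sum of algebras ${\rm Mat}_d\otimes(R'\circ P_J)$, and $g\in K_J$ has the component $1\otimes(1\otimes g)$ in each. This gives compatibility with restriction to a final segment, and hence to any subinterval.

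By (\ref{block}), the part of $R\circ P_I$ under $1\otimes\lambda$ is the tensor product of a matrix algebra and a subalgebra of $R\otimes R_\lambda$. So it has at most $|\Sigma|^6$ summands. Take $\beta$ to be $|\Sigma|^6$ times the number of dual states.
\end{prf}

\sect{5. THE FAMILIES OF HARMONICS}

A {\it spectrum} is a choice of a label $\lambda_I$ on every interval of length at least $\ell$, compatible with restriction. Every bi-infinite dual path has a spectrum. By Lemma \ref{labels} and compactness, every spectrum comes from at least one and at most $\beta$ such paths.

A {\it $k$-pattern} is any choice of a label on every interval of length $k$. If a $k$-pattern $\lambda$ has period $N\ge k$, let $\calh_N(\lambda)$ be the space of class functions $f$ on $C_N$ such that $\lambda_I*f=f$ whenever $|I|=k$. It is spanned by irreducible characters. The space of all class functions on $C_N$ is the orthogonal sum of the spaces $\calh_N(\lambda)$.

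\begin{lem}\label{finite}
For every $n$ there is a $k\ge2\ell$ such that every $k$-pattern $\lambda$ of period $n$ has the following properties.

(i) At most one spectrum extends $\lambda$.

(ii) The dimension of $\calh_N(\lambda)$ is bounded as $N\ge k$ runs over the multiples of $n$.
\end{lem}

\begin{prf}
Let $Z_k$ be the set of bi-infinite dual paths whose $k$-pattern has period $n$. The $Z_k$ form a decreasing sequence of shifts of finite type. Let $Z$ be their intersection. If $\omega\in Z$, all the paths $\sigma^{nj}\omega$ have the same spectrum, so $\omega$ has a period at most $n\beta$. Therefore $Z$ is finite, and so it is of finite type. By compactness, $Z_k=Z$ for all large $k$. Choose $k\ge2\ell$ so large that this holds and that different spectra of points of $Z$ have different $k$-patterns. Any spectrum extending $\lambda$ comes from a point of $Z_k=Z$, and (i) follows.

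Present $Z_k$ by the finite graph whose edges are the dual paths of length $k+n$ having the same label, up to shift, on their first and last $k$ branches. This graph has finitely many bi-infinite walks. It therefore has a bounded number of walks of each length. Indeed, after a bounded number of edges are removed from each end, a long walk begins and ends on a cycle, and so is part of a bi-infinite walk.

By Lemma \ref{labels}, it follows that only a bounded number of labels on $[0,N)$ agree with $\lambda$ on all subintervals of length $k$. By (\ref{block}), at most $|\Sigma|^4$ irreducible characters of $C_N$ have a given label on $[0,N)$. This proves (ii).
\end{prf}

\begin{lem}\label{spectrum}
For every harmonic $\vp$ of period $N$, there is a unique spectrum $(\lambda_I)$ such that, for each $I$, we have $\lambda_I*\vp|_n=\vp|_n$ for all large multiples $n$ of $N$. It has period $N$ and depends only on the class of $\vp$.
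\end{lem}

\begin{prf}
Let $E$ be the transfer matrix of $\vp$ with itself, and let $\Pi$ be the common value of its large powers. Let $\lambda$ be a label on $I$. Convolution by $\lambda$ acts only on the symbols in $I$. Hence
$$
\langle\lambda*\vp|_{Nm},\vp|_{Nm}\rangle=\tr(E_\lambda E^{m-j})
$$
for a fixed matrix $E_\lambda$, where $j$ is the number of periods which meet $I$. For large $m$ this is a constant $p=\tr(E_\lambda\Pi)$, with $0\le p\le1$.

Take $s$ translates of $I$ by multiples of $N$, widely separated modulo $Nm$. On each of them choose either the translate of $\lambda$ or that of $1-\lambda$. Since $\Pi$ has rank one, the image of $\vp|_{Nm}$ under the product of the chosen projections has squared norm $p^a(1-p)^{s-a}$, where $a$ counts the choices of $\lambda$. If $0<p<1$, then $\vp|_{Nm}$ has at least $2^s$ irreducible constituents for all large $m$. This is impossible for large $s$.

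So $p$ is $0$ or $1$. The labels on $I$ sum to $1$, so exactly one of them has $p=1$. These labels are compatible with restriction. Their uniqueness gives the last assertion.
\end{prf}

A {\it family} is a nonempty set consisting of all the classes with a given spectrum. The shift permutes the families. The next result constructs them.

\begin{prop}\label{family}
Let $n$ and $k$ be as in Lemma \ref{finite}, and let $\lambda$ be a $k$-pattern of period $n$. The set of classes whose spectrum extends $\lambda$ is empty or is one finite family. For sufficiently divisible $N$, representatives of these classes give an orthonormal basis of $\calh_N(\lambda)$.
\end{prop}

\begin{prf}
Regard the functions on $B^{\times N}$ as a tensor product with one factor for each time modulo $N$. Consider the following orthogonal projections.

(a) For each $t$, multiplication by the indicator of $(b^t)^+=(b^{t+1})^-$.

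(b) For each $I$ of length $k$, the average over conjugation by $K_I$.

(c) For each $I$ of length $k$, left convolution by $\lambda_I$.

\noindent Each acts on at most $k$ consecutive factors. They all commute, because multiplication by a path preserves the conditions in (a), the subgroups $K_I$ are normal in $C_N$, and the $\lambda_I$ are central in $\CC[C_N]$. By Lemma \ref{basic}, their common range is $\calh_N(\lambda)$.

Group the times into blocks of length $L\ge k$, where $L$ is a multiple of $n$. Let $H$ be the space of functions on one block. Let $h$ be the projection on $H\otimes H$ which is the product of all the above projections lying in two adjacent blocks. For $m\ge3$, the space $\calh_{Lm}(\lambda)$ is the common range of the $m$ cyclic translates of $h$.

Following \cite{BV}, write $h=\sum_ix_i\otimes y_i$, with the $x_i$ linearly independent and the $y_i$ linearly independent. Since $h$ is self-adjoint, both spans are closed under adjoints. Since $h\otimes1$ commutes with $1\otimes h$, each $y_i$ commutes with each $x_j$. So there is an orthogonal decomposition $H=\bigoplus_aH'_a\otimes H''_a$, in which the $y_i$ act on the factors $H'_a$ and the $x_i$ act on the factors $H''_a$. On the summand $(a,a')$ of $H\otimes H$, the projection $h$ acts only on $H''_a\otimes H'_{a'}$. Let $W_{aa'}$ be its range there. Then
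$$
\calh_{Lm}(\lambda)=\bigoplus_{a_1,\ldots,a_m}W_{a_1a_2}\otimes W_{a_2a_3}\otimes\cdots\otimes W_{a_ma_1}.
$$

Form a graph whose edges from $a$ to $a'$ are the members of an orthonormal basis of $W_{aa'}$. Its closed walks of length $m$ give an orthonormal basis of $\calh_{Lm}(\lambda)$. Their number is bounded by Lemma \ref{finite}(ii), so each strongly connected component containing an edge is a single cycle. Hence there is an $m_0\ge3$ such that, when $m_0$ divides $m$, the closed walks of length $m$ are just the repetitions of those of length $m_0$.

The function belonging to a closed walk is evaluated by contracting tensors around the cycle. So it is the trace of a product of matrices, one for each block, each depending only on the symbols in that block. Such a matrix is a product of matrices depending on one symbol each, if we let the intermediate spaces record the symbols already read. We thus obtain weighted trellises $\vp_1,\ldots,\vp_r$ of period $Lm_0$ whose functions form an orthonormal basis of $\calh_N(\lambda)$ whenever $Lm_0$ divides $N$.

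Each of these functions has at most $r$ irreducible constituents. So the $\vp_j$ are inequivalent harmonics. Their spectra extend $\lambda$, and are all equal by Lemma \ref{finite}(i). If $\psi$ is any harmonic whose spectrum extends $\lambda$, then $\sum_j|\langle\psi|_N,\vp_j|_N\rangle|^2=1$ for sufficiently divisible $N$. By Lemma \ref{trace}(iii), $\psi$ is equivalent to one of the $\vp_j$.
\end{prf}

Every family arises in this way, since its spectrum is periodic.

\begin{cor}\label{orth}
Let $\vp$ and $\psi$ be inequivalent harmonics of period $n$. Then $\vp|_n$ and $\psi|_n$ are orthogonal, and their transfer matrix is nilpotent. If they lie in different families, then also $\vp|_n*\psi|_n=0$.
\end{cor}

\begin{prf}
In one family, orthogonality at sufficiently divisible lengths follows from Proposition \ref{family}. In different families, the two harmonics have different labels on some interval. These labels are orthogonal central projections, so the inner product and the convolution both vanish at all large lengths. Now use Lemma \ref{trace}(i) and Proposition \ref{levels}(iii).
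\end{prf}

We now show that the state group of $C$ bounds the size of a family and the complexity of its members, however long their periods are.

\begin{thm}\label{states}
Let $\vp_1,\ldots,\vp_r$ be simple harmonics representing the classes of one family, with spaces $V_1^t,\ldots,V_r^t$. Then for every $t$,
$$
\sum_{j=1}^r(\dim V_j^t)^2\le|\Sigma|^2.
$$
In particular $r\le|\Sigma|^2$, and a simple harmonic has at most $|\Sigma|$ states at each time.
\end{thm}

\begin{prf}
Let $I=[t,t+L)$, where $L$ is a large multiple of all the periods. Let $\lambda$ be the label of the family on $I$, and let $\calu$ be the set of elements of $\lambda\CC[P_I]$ which commute with $K_I$. In (\ref{block}), the subalgebra $\lambda\CC[K_I]$ is ${\rm Mat}_d\otimes\CC^X$, where $X$ is a transitive $\Sigma\times\Sigma$-set. So $\calu$ has the basis $\{xu_g:gx=x\}$, and $\dim\calu=|\Sigma|^2$.

Let $M_j$ denote the matrices of $\vp_j$. Take a much larger multiple $n$ of the periods, and fix a word $w'$ on the complement of $I$ modulo $n$. The function
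$$
w\mapsto\vp_j|_n(w,w')=\tr\big(M_j(w)M_j(w')\big)
$$
is supported on $P_I$, is invariant under conjugation by $K_I$, and is fixed by $\lambda$. So it lies in $\calu$. By Lemma \ref{simple}, the matrices $M_j(w')$ span $\End V_j^t$. Hence every entry of $M_j(w)$, as a function of $w$, lies in $\calu$.

For a fixed $j$, these entries are linearly independent by Lemma \ref{simple}. For $i\ne j$, the inner products between entries of $M_i(w)$ and of $M_j(w)$ are entries of a large power of their transfer matrix, and vanish by Corollary \ref{orth}. So $\calu$ contains $\sum_j(\dim V_j^t)^2$ linearly independent functions.
\end{prf}

\sect{6. THE HARMONIC BASIS}

So far we have found bases only at lengths much larger than the period. We now prove the main theorem, which holds at every length.

\begin{thm}\label{main}
Let $C$ be a complete, time invariant, strongly controllable group system over a finite group, with state group $\Sigma$, and let $n\ge1$.

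(i) Exactly $\cl(C_n)$ classes contain a harmonic of period $n$. Choose one such harmonic $\vp$ in each. The functions $\vp|_n$ are determined up to phases, and form an orthonormal basis of the class functions on $C_n$.

(ii) The members of this basis which belong to any one family span the same space as a set of irreducible characters of $C_n$.

Thus the unitary matrix relating the harmonics of period $n$ to the irreducible characters of $C_n$ is block diagonal, with blocks of size at most $|\Sigma|^2$.
\end{thm}

\begin{prf}
By Proposition \ref{descent}, the classes in (i) are those fixed by $\sigma^n$. By Proposition \ref{levels} and Corollary \ref{orth}, their functions on $C_n$ are orthonormal class functions, determined up to phases. It remains to count them.

Take $k$ from Lemma \ref{finite}. There are finitely many $k$-patterns of period $n$. For each class which Proposition \ref{family} gives for one of these patterns, choose a representative, of period $n$ if the class is fixed by $\sigma^n$. Every class fixed by $\sigma^n$ is among these, because its spectrum has period $n$.

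Let $N$ be sufficiently divisible. We compute the trace of $\sigma^n$ on the class functions of $C_N$. This operator permutes the spaces $\calh_N(\lambda)$, so only patterns of period $n$ contribute. For such a pattern, it permutes the chosen basis of $\calh_N(\lambda)$ up to phases, in the same way as it permutes the classes. A class which is moved contributes $0$. A fixed class contributes $1$, since its representative has period $n$. So the trace is the number of fixed classes. By Lemma \ref{shintani} the trace is $\cl(C_n)$, and this proves (i).

For a family $\calf$, let $A_\calf$ be the span of the basis functions on $C_n$ which belong to $\calf$. The algebra of class functions is the direct sum of the $A_\calf$, and $A_\calf*A_{\calf'}=0$ for $\calf\ne\calf'$ by Corollary \ref{orth}. The irreducible characters are nonzero multiples of the primitive idempotents of this algebra. So no irreducible character occurs both in an element of $A_\calf$ and in an element of $A_{\calf'}$. Since the $A_\calf$ span the whole algebra, (ii) follows. The bound on the blocks comes from Theorem \ref{states}.
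\end{prf}

\begin{cor}
Every irreducible character of $C_n$ is the function at length $n$ of a weighted trellis with at most $|\Sigma|^2$ states at each time. If $C$ is abelian, every family has one member, and the basis of Theorem \ref{main} consists of the characters of $C_n$, up to phases.
\end{cor}

\begin{prf}
Write the character as a combination of simple harmonics of period $n$ from one family. Absorb the coefficients in the matrices at time $0$, take the direct sum, and apply Theorem \ref{states}.

If $C$ is abelian, a label on $I$ corresponds to a single character of $K_I$. The $K_I$ generate $C_N$, so $\calh_N(\lambda)$ has dimension at most one. Now apply Proposition \ref{family} and Theorem \ref{main}(ii).
\end{prf}

We next describe how the shift acts on the harmonics. Let $\mathcal{M}(\Sigma)$ be the set of conjugacy classes of pairs $(s,\rho)$, where $s\in\Sigma$ and $\rho$ is an irreducible representation of the centralizer of $s$. This is the index set of Lusztig's nonabelian Fourier transform \cite{LUS}.

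\begin{cor}\label{sft}
There is a finite directed graph with vertex set $\mathcal{M}(\Sigma)$ whose periodic bi-infinite walks are in bijection with the classes of harmonics, by a bijection which commutes with the shift.
\end{cor}

\begin{prf}
Consider vector bundles $(V_s)_{s\in\Sigma}$ which are equivariant for conjugation by $\Sigma$. The simple bundles are indexed by $\mathcal{M}(\Sigma)$. Their characters $(s,h)\mapsto\tr(h\mid V_s)$ form a basis of the conjugation invariant functions on the commuting pairs in $\Sigma$.

Pull a bundle back to $B$ by $b\mapsto b^-$. Then sum over each fiber of $b\mapsto b^+$, and take invariants under the kernel of that map. This gives another equivariant bundle on $\Sigma$. On simple bundles, the operation is given by a nonnegative integer matrix $W$. On characters it is given by
$$
(Tf)(s,h)=q^{-1}\sum f(b^-,c^-),
$$
where the sum is over commuting $b,c\in B$ with $(b^+,c^+)=(s,h)$.

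This formula defines $T$ on all functions of commuting pairs. The trace of $T^n$ is $q^{-n}$ times the number of commuting pairs in $C_n$, which gives $\tr T^n=\cl(C_n)$. Conjugating by paths of length $\ell$ which start in the identity state shows that $T^\ell f$ is invariant for every $f$. Hence $\tr W^n=\tr T^n=\cl(C_n)$ for all $n\ge1$.

Take the graph with adjacency matrix $W$. By Theorem \ref{main}, each power of the shift fixes as many periodic walks as classes. So the two sets have the same number of orbits of each length.
\end{prf}

This bijection is obtained by counting, and we do not claim that it is canonical.

\sect{7. CONVOLUTION IN A FAMILY}

We now show that the block belonging to a family becomes constant. Thus the irreducible characters in the block are fixed linear combinations of harmonics.

\begin{thm}\label{fusion}
Let $\vp_1,\ldots,\vp_r$ represent the classes of a family. There are nonnegative integers $\nu_{ijl}$ and a unitary $r\times r$ matrix $S$ with the following property. For sufficiently divisible $n$, after the functions $\vp_i|_n$ are multiplied by suitable phases, there is a constant $\kappa_n>0$ such that
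$$
\vp_i|_n*\vp_j|_n=\kappa_n\sum_l\nu_{ijl}\,\vp_l|_n,
$$
and the $r$ functions $\sum_iS_{ai}\,\vp_i|_n$ are irreducible characters of $C_n$.
\end{thm}

\begin{prf}
We may take the $\vp_i$ to be simple. Let $N$ be a large common period and let $n=Nm$. The $\vp_i|_n$ span the same space as $r$ irreducible characters $\chi$. By Section 3, the structure constants $\langle\vp_i|_n*\vp_j|_n,\vp_l|_n\rangle$ have the form $\tr E_{ijl}^m$. The sum of their squared moduli is the same in every orthonormal basis. Since $\chi*\chi=(q^n/\chi(1))\chi$, this sum is
$$
u_m=\sum_{i,j,l}|\tr E_{ijl}^m|^2=\sum_\chi\big(q^n/\chi(1)\big)^2.
$$

The proof of Theorem \ref{states} shows that the label of the family on $[0,n)$ fixes each $\vp_i|_n$. By (\ref{block}), each degree $\chi(1)$ is therefore $d_m$ times an integer at most $|\Sigma|^2$, where $d_m$ is the matrix size for that label. By (\ref{two}) and (\ref{paths}), the ratio $d_{m+1}/d_m$ takes finitely many values. Hence so does $u_{m+1}/u_m$.

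Now $u_m=\tr G^m$ for $G=\bigoplus E_{ijl}\otimes\overline{E_{ijl}}$, so $u_m$ satisfies a linear recurrence. Since there are finitely many ratios, two strings of consecutive terms, as long as the order of the recurrence, are proportional. So there are $p\ge1$ and $\gamma>0$ with $u_{m+p}=\gamma u_m$ for all large $m$. Every nonzero eigenvalue of $G$ then has $p$-th power $\gamma$.

Replace $N$ by $pN$. Any two nonzero eigenvalues $\theta,\theta'$ of one $E_{ijl}$ now satisfy $\theta\overline{\theta'}=\theta\overline{\theta}=\gamma$, so they are equal. Thus
$$
\gamma^{-m/2}\tr E_{ijl}^m=\nu_{ijl}\,\tau_{ijl}^m,
$$
where the $\nu_{ijl}$ are nonnegative integers and the $\tau_{ijl}$ are phases. It remains to remove these phases.

For a family of phases $\eta=(\eta_{ijl})$, let $*_\eta$ be the product on $\CC^r$ with structure constants $\nu_{ijl}\eta_{ijl}$. If $\eta=\tau^m$, the irreducible characters give an orthonormal basis $(e_a)$ with
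\begin{equation}\label{diag}
e_a*_\eta e_a=g_ae_a,\quad g_a>0,\qquad e_a*_\eta e_{a'}=0\quad(a\ne a').
\end{equation}
The $g_a$ lie in a fixed finite set, since their ratios are ratios of degrees and $\sum g_a^2=\sum\nu_{ijl}^2$. By compactness the same holds for all $\eta$ in the closure of $\{\tau^m:m\ge1\}$, which is a closed subgroup of a torus. The $g_a$ are the singular values of the multiplication map, so they vary continuously. Their multiset is therefore constant on the identity component of this subgroup, which contains $\tau^m$ for sufficiently divisible $m$.

Fix $\eta$ in this component, and let $g$ be the largest $g_a$. By (\ref{diag}), a unit vector $v$ satisfies $|\langle v*_\eta v,v\rangle|\le g$, with equality only if $v$ is a multiple of some $e_a$. The same holds for $*_1$. Take $v=e_a$ with $g_a=g$. Then
$$
g=\sum\nu_{ijl}\eta_{ijl}v_iv_j\overline{v_l}\le\sum\nu_{ijl}|v_i||v_j||v_l|\le g.
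$$
So every term in the first sum is nonnegative, and the vector $(|v_i|)$ spans an ideal for $*_1$.

Let $D$ be the support of $v$. Since the $\nu_{ijl}$ are nonnegative, the coordinate subspace $\CC^D$ is also an ideal for $*_1$. By (\ref{diag}), so is its orthogonal complement. Hence $\nu_{ijl}=0$ unless $i,j,l$ all lie in $D$ or all lie outside $D$. On $D$, multiplying the $i$-th basis vector by $v_i/|v_i|$ changes the constants $\nu_{ijl}\eta_{ijl}$ to $\nu_{ijl}$. The two products then have the same singular values on the complement of $D$, and we repeat the argument there.

This gives the convolution rule, with $\kappa_n=\gamma^{m/2}$. The irreducible characters are now the vectors $e_a$ for the product $*_1$. These are determined by $\nu$, and we take them as the rows of $S$.
\end{prf}

\sect{8. A TWO STATE EXAMPLE}

Let $B=\mathbb{F}_2^3$, with product
$$
(x,x',z)(y,y',z')=(x+y,\ x'+y',\ z+z'+xy').
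$$
This is the dihedral group of order $8$. Let the left and right states of $(x,x',z)$ be $x$ and $x'$. Then $|\Sigma|=2$, $q=4$, and $\ell=1$. An element of $C_n$ is a pair $(x,z)$ of binary sequences of period $n$. Conjugation by $(y,z')$ adds $\sum_ty^t(x^{t-1}+x^{t+1})$ to $\sum_tz^t$.

Consider the class functions with $f(x,z)=(-1)^{\sum z^t}f(x,0)$. They form the span of the irreducible characters lying over one character of the central subgroup $x=0$. By the conjugation formula, this space has the orthonormal basis
$$
\vp_u|_n(x,z)=
\begin{cases}
2^{n/2}(-1)^{\sum z^t}&\text{if }x=u,\\
0&\text{otherwise},
\end{cases}
$$
where $u$ runs over the binary sequences having both period $2$ and period $n$. Each $\vp_u$ is a weighted trellis with one state, and has at most four constituents. So we have four harmonics. The shift fixes two of them and exchanges the other two.

In an irreducible representation over this central character, each element $(u,z)$ acts as a scalar. So the coefficients of its character in the basis $\vp_u|_n$ all have the same modulus. This modulus is $1/2$ for even $n$ and $1/\sqrt2$ for odd $n$. By Theorem \ref{main}, the four harmonics lie in one family, and equality holds in Theorem \ref{states}. Also, none of these irreducible characters is the function of a harmonic. Therefore none can be continued by a weighted trellis to irreducible characters at all multiples of its length.

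Finally, the operator $T$ of Corollary \ref{sft} is
$$
T=\begin{pmatrix}1&1&1&1\\1&1&0&0\\1&0&1&0\\1&0&0&1\end{pmatrix}.
$$
So the number of inequivalent harmonics of period $n$ is
$$
(1+\sqrt3)^n+(1-\sqrt3)^n+2.
$$
In the time domain this system is a full shift on four symbols, but its harmonics are not counted by any full shift.

\end{document}
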